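\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lham}{\mathcal{L}_{\rm ham}}
\newcommand{\Lovd}{\mathcal{L}_{\rm ovd}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

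\begin{document}

\title{Optimal kinetic energies for Langevin dynamics\\ in rough, weakly coupled potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the kinetic energy can accelerate continuous-time Langevin dynamics, at a fixed mean square velocity, in non-convex potentials which are one-dimensional or have weakly coupled coordinates. A potential is described by a Cheeger constant~$h$ and a roughness~$R$ of the conditional laws of its coordinates. The number $\log R$ is at most proportional to the depth of the non-convex features, whose curvature is arbitrary. For large $R$ and the best scalar friction, the worst-case relaxation time in $L^2$ is of order $h^{-1}R^{1/2}(\log R)^{-1/4}$ for the best quadratic kinetic energy. It drops to $h^{-1}\log R$ for a truncated and rescaled version of the barrier $-\sum_i \log(1-p_i^2)$, and this order is optimal among all smooth confining kinetic energies satisfying a mild growth condition. The constants do not depend on the dimension. For every one-dimensional potential of finite roughness, the barrier comes within a factor of order $\log R$ of the transition state bound, which no kinetic energy can beat. The upper bounds follow from a hypocoercive estimate whose dependence on the kinetic energy is explicit.
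\end{abstract}

\section{Introduction}

Equilibrium properties of particle systems are averages with respect to a probability measure $\nu(dq) \propto \rme^{-V(q)}\,dq$ on $\R^d$. They are commonly estimated along trajectories of the Langevin dynamics
\begin{equation}
\label{eq:langevin}
\left\{
\begin{aligned}
dq_t &= \nabla U(p_t)\,dt,\\
dp_t &= -\nabla V(q_t)\,dt - \gamma \nabla U(p_t)\,dt + \sqrt{2\gamma}\,dW_t,
\end{aligned}
\right.
\end{equation}
where $\gamma>0$ is the friction and the inverse temperature has been absorbed into the energies. This dynamics preserves $\mu = \nu\otimes\kappa$, with $\kappa(dp)\propto \rme^{-U(p)}\,dp$. Since $\nu$ does not involve $U$, the kinetic energy is a free parameter of the method. The standard choice is $U_M(p) = p^TM^{-1}p/2$ for a mass matrix $M$.

Stoltz and Trstanova~\cite{ST18} proposed to use this freedom against metastability, in particular through kinetic energies which grow faster than quadratically. They proved exponential convergence for a large class of functions~$U$. They left open how the rate depends on~$U$, and observed that an answer would guide the design of optimal kinetic energies. Their simulations in a double well show a gain in the prefactor of the Arrhenius law, but not in its exponent.

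Kinetic energies can only be compared after a normalization, because dilating $U$ amounts to changing the friction and the unit of time. We say that $U$ is \emph{normalized} when the mean square velocity is at most one in every direction:
\begin{equation}
\label{eq:normalized}
\cM = \int_{\R^d} \nabla U\otimes\nabla U\,d\kappa \leq \Id.
\end{equation}
For $U_M$ this means $M\geq\Id$. We measure efficiency by the relaxation time $\trel$ in $L^2(\mu)$.

We describe the potential through the conditional law of each coordinate given the others. Two numbers are attached to these laws in Section~\ref{sec:setting}. The first is a Cheeger constant $h$, which measures the worst bottleneck. The second is a roughness $R$, which equals $1$ for convex potentials. If $V(q)=V_0(q)+\sum_i w_i(q_i)$ with $V_0$ convex, then $\log R\leq 5\max_i(\sup w_i-\inf w_i)$, however narrow or numerous the wells of the $w_i$ are. A third number $K$ bounds the \emph{mixed} second derivatives of $V$. We speak of weak coupling when $K\leq h^2/8$, which is no restriction for $d=1$. Our results are the following, with constants independent of the dimension.
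\begin{enumerate}[(i)]
\item Let $U(p)=\sum_i u(p_i)$ with $u$ even and convex, vanishing only at the origin, and let $R \geq 2$. At weak coupling,
\[
\trel \leq C\left(\frac{\cR_u(R)}{\gamma}+\frac{\gamma\,\cS_u}{h^2}\right),
\qquad
\cR_u(R) = Z_u\int_{\{u\leq\log R\}}\rme^{u},
\qquad
\cS_u = Z_u \sup_{\R} |u'|\rme^{-u},
\]
where $Z_u=\int_\R \rme^{-u}$. In the worst case over the potential, this is sharp for every friction, up to a factor of order $\cS_u$. For larger $K$, the upper bound holds with additional factors which do not involve $R$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item At weak coupling and for large $R$, the smallest worst-case relaxation time of a normalized quadratic kinetic energy is of order $h^{-1}R^{1/2}(\log R)^{-1/4}$. The smallest one among all normalized kinetic energies, which need not be convex or separable, is of order $h^{-1}\log R$. It is attained by truncating and rescaling
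\[
u(p) = -\log(1-p^2)
\]
(Theorem~\ref{thm:optimal}).
\item In dimension one, the same kinetic energy is nearly optimal for each individual potential of finite roughness. It gives $\trel\leq Ch^{-1}\log R$, while $\trel\geq h^{-1}$ for every normalized kinetic energy and every friction.
\end{enumerate}
All energies are smooth and satisfy the growth conditions of Assumption~\ref{ass:basic}. For a well of depth $B$ and unit width in a basin of width $\rme^{B}$, the relaxation time drops from $B^{-1/4}\rme^{3B/2}$ to $B\,\rme^{B}$.

The mechanism is related to the competition described by Kramers~\cite{Kramers40}. A low friction is needed to cross a wide barrier without backtracking, and a high friction is needed to be captured by a narrow well or to leave it. A quadratic kinetic energy has to compromise. However, the friction force in~\eqref{eq:langevin} is $\gamma\nabla U$, and a particle which falls into a well has a large kinetic energy. If $|u'|$ grows like $\rme^{u}$, the particle is strongly damped in deep wells and moves almost freely elsewhere. The wells need not be located in advance. Large kinetic energies are rare at equilibrium, so that maintaining this growth up to the level $\log R$ only multiplies the mean square velocity by a factor of order $\log R$.

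Let us relate these results to earlier work. For the standard kinetic energy, Cao, Lu and Wang~\cite{CLW23} proved that $\trel\leq C\sqrt{m+K_0}/m$ for a suitable friction, when $\nu$ has a spectral gap $m$ and $\nabla^2V\geq -K_0$; see also~\cite{FLL26}. For convex potentials, the lower bound of Eberle and L\"orler~\cite{EL24} on lifts leaves only a constant to gain. Explicit rates for general kinetic energies were obtained in~\cite{BFLS22,BS25,BSWW24}. All these upper bounds depend on the full Hessian of $V$, and deteriorate polynomially as a well becomes narrower. The tails of $\kappa$ are related to the geometric ergodicity of Hamiltonian Monte Carlo in~\cite{LFR19}, and Eyring--Kramers laws for general classes of Fokker--Planck operators are proved in~\cite{BLM22,Delande26}. We are not aware of an earlier proof that a kinetic energy accelerates~\eqref{eq:langevin} by an unbounded factor over the best tuned quadratic one.

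Several of our tools are borrowed. We use the modified norm of Dolbeault, Mouhot and Schmeiser~\cite{DMS15}, with an unshifted resolvent as in~\cite{FLL26}. Its corrector is usually linear in the velocity. The new ingredient is a corrector supported on the particles which have just enough energy to pass over the nearby barriers. Odd functions of the energy play a similar role in the study by Hairer and Pavliotis~\cite{HP08} of periodic potentials at low friction. The bound $\trel\geq h^{-1}$ is that of transition state theory~\cite{HTB90}. Its analogue for Markov chains is nearly attained by the lifts of Chen, Lov\'asz and Pak~\cite{CLP99}, which are built from a global flow on the state space.

The scope of this work has two limits. Optimality is proved only at weak coupling, so that the roughness has to be aligned with the coordinates. In addition, we study the continuous dynamics, and make no claim about the cost of its discretization.

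\medskip

The article has the following structure. Section~\ref{sec:convergence} contains the convergence result, and Section~\ref{sec:lower} the lower bounds. In Section~\ref{sec:applications}, we construct the optimal kinetic energy and discuss its effect on metastability. Four technical lemmas are proved in Appendix~\ref{sec:appendix}.

\section{Convergence of Langevin dynamics in rough potentials}
\label{sec:convergence}

The following conditions are always in force.

\begin{assumption}
\label{ass:basic}
The functions $U,V$ are smooth and tend to $+\infty$ at infinity, $\rme^{-U}$ and $\rme^{-V}$ are integrable, and $|\nabla U|/(1+|U|)$ is bounded.
\end{assumption}

Norms, scalar products, adjoints and variances refer to $L^2(\mu)$ unless stated otherwise. The letters $c,C$ denote positive universal constants which may change from line to line, and $x\asymp y$ means $cy\leq x\leq Cy$. We write $H(q,p)=V(q)+U(p)$ and $\partial_i=\partial_{q_i}$. The generator of~\eqref{eq:langevin} is
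\[
\cL = \Lham-\gamma\nabla_p^*\nabla_p,
\qquad
\Lham = \nabla U\cdot\nabla_q-\nabla V\cdot\nabla_p,
\qquad
\partial_{p_i}^* = -\partial_{p_i}+\partial_{p_i}U,
\]
where $\Lham$ is antisymmetric. The space $C_c^\infty(\R^{2d})$ is a core for $\cL$ by Lemma~\ref{lem:core}, so that
\begin{equation}
\label{eq:dissipation}
\forall f\in D(\cL),\qquad \langle\cL f,f\rangle = -\gamma\|\nabla_pf\|^2.
\end{equation}
With $L^2_0(\mu)$ the subspace of functions of mean zero, the relaxation time is
\[
\trel(V,U,\gamma) = \inf\left\{t\geq0 \ \middle|\ \|\rme^{t\cL}f\|\leq\tfrac12\|f\| \text{ for all } f\in L^2_0(\mu)\right\}.
\]
Linear changes of variables give, for $\lambda>0$,
\begin{equation}
\label{eq:scaling}
\trel\big(V(\cdot/\lambda),U,\gamma/\lambda\big) = \trel\big(V,U(\cdot/\lambda),\lambda\gamma\big) = \lambda\,\trel(V,U,\gamma).
\end{equation}

\subsection{Bottlenecks, roughness and coupling}
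\label{sec:setting}

To a positive probability density $\rho$ on $\R$ with distribution function $F$, we associate
\begin{equation}
\label{eq:ell}
\ell = \frac{F(1-F)}{\rho},\qquad s=\log\frac{F}{1-F},\qquad\text{so that}\qquad s'=\frac1\ell.
\end{equation}
The function $\ell$ is a local length scale. It is large at a bottleneck and small in a narrow well. We denote by $\ell_i(q)$ and $s_i(q)$ these functions for the conditional law of $q_i$ under $\nu$ given the other coordinates.

\begin{assumption}
\label{ass:V}
The function $\rme^{-V}$ is integrable on each line parallel to a coordinate axis, and there are $h>0$, $R\geq1$ and $K\geq0$ with the following properties.
\begin{enumerate}[(i)]
\item On each such line, $\ell\leq1/h$.
\item On each such line, $\ell(y)\leq R\,\ell(x)\,\rme^{|s(y)-s(x)|}$ for all $x,y\in\R$.
\item For all $q$, the matrix obtained from $\nabla^2V(q)$ by setting the diagonal to zero has operator norm at most $K$.
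\end{enumerate}
\end{assumption}

We denote by $\cV_d(h,R)$ the set of potentials which satisfy this assumption with $K=h^2/8$. For $d=1$, the best constant $h$ is the Cheeger constant of $\nu$ up to a factor~$2$; see~\cite{BH97}. Adding functions of single coordinates to $V$ does not change $K$.

\begin{remark}
\label{rmk:R}
Condition~(ii) holds with $R=1$ when $V$ is convex along the line. Indeed, $\ell'=1-2F+V'\ell$, and convexity gives $-(1-F)\leq V'\ell\leq F$. Hence $|\ell'|\leq1$, that is, $|(\log\ell)'|\leq s'$. Suppose now that a function of oscillation at most $B$ is added to such a potential. Then $\rho$, $F$ and $1-F$ are multiplied by functions with values in a common interval $[\alpha,\alpha\rme^B]$. The ratio $\ell(y)/\ell(x)$ changes by a factor at most $\rme^{3B}$, and $s$ changes by at most $B$. Condition~(ii) therefore holds with $\log R=5B$.
\end{remark}

The generator of the overdamped dynamics is
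\[
\Lovd=\sum_{i=1}^d\cL_i,\qquad \cL_i=\partial_i^2-(\partial_iV)\,\partial_i.
\]
It is essentially self-adjoint on $C_c^\infty(\R^d)$ in $L^2(\nu)$; see~\cite{BGL14}. We denote its spectral gap by $m$. Lemma~\ref{lem:spatial} shows that $m\geq h^2/4-K$, so that $m\geq h^2/8$ on $\cV_d(h,R)$.

\subsection{Exponential decay with an explicit rate}

The upper bound concerns the following kinetic energies.

\begin{assumption}
\label{ass:u}
It holds $U(p)=\sum_{i=1}^du(p_i)$, where $u$ is even and convex, $u(0)=0$, and $u>0$ away from the origin.
\end{assumption}

We write $k=\rme^{-u}$ and $Z_u=\int_\R k$, and recall that
\begin{equation}
\label{eq:RS}
\cR_u(R)=Z_u\int_{\{k\geq1/R\}}\frac{dp}{k(p)},\qquad \cS_u=Z_u\sup_\R|k'|.
\end{equation}
In the language of electrical networks, $\cR_u(R)$ is the resistance met by a momentum diffusing up to the energy $\log R$. Replacing $u$ by $u(\cdot/\lambda)$ multiplies $\cR_u$ by $\lambda^2$ and leaves $\cS_u$ unchanged.

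\begin{theorem}
\label{thm:upper}
Suppose that Assumptions~\ref{ass:V} and~\ref{ass:u} hold, with $R\geq2$ and $m>0$. For $\gamma>0$, set
\[
\tau=\left(1+\frac Km\right)\left[\left(1+\frac K{h^2}\right)\frac{\cR_u(R)}\gamma+\frac{\gamma\,\cS_u}{h^2}\right].
\]
Then, for a universal constant $c>0$,
\[
\forall t\geq0,\quad\forall f\in L^2_0(\mu),\qquad \left\|\rme^{t\cL}f\right\|\leq\sqrt3\,\rme^{-ct/\tau}\|f\|.
\]
In particular, $\trel\leq C\left(\cR_u(R)/\gamma+\gamma\,\cS_u/h^2\right)$ for all $V\in\cV_d(h,R)$.
\end{theorem}

By duality, the density of the law of $(q_t,p_t)$ with respect to $\mu$ converges at the same rate. No bound on the derivatives $\partial_i^2V$ is involved.

Let us first reduce the theorem to the construction of a corrector. We denote by $\Pi$ the average in~$p$ with respect to $\kappa$, and abbreviate
\[
\cR=\cR_u(R),\qquad N=1+\frac Km,\qquad a^2=N\left(1+\frac K{h^2}\right)\cR,\qquad b^2=\frac{N\cS_u}{h^2},
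\]
so that $\tau=(a^2+\gamma^2b^2)/\gamma$.

\begin{proposition}
\label{prop:corrector}
Under the assumptions of Theorem~\ref{thm:upper}, there is a linear map $\phi\mapsto g_\phi$ from $D(\Lovd)$ to $L^2(\mu)$ such that
\begin{equation}
\label{eq:g_norm}
\Pi g_\phi=0,\qquad\|g_\phi\|^2\leq C\cR\,\|\nabla\phi\|^2,
\end{equation}
and, for all $f\in D(\cL)$,
\begin{equation}
\label{eq:g_key}
\big|\langle\cL f,g_\phi\rangle+\langle f,\Lovd\phi\rangle\big|\leq C(a+\gamma b)\,\|\nabla_pf\|\,\|\Lovd\phi\|.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $f\in L^2_0(\mu)$, let $\phi_f=(-\Lovd)^{-1}\Pi f$ and $Gf=g_{\phi_f}$. Lemma~\ref{lem:spatial} gives $\|\nabla\phi_f\|^2\leq4Nh^{-2}\|\Pi f\|^2$. Since $\cS_u\geq1$ by Lemma~\ref{lem:momenta}, we deduce from~\eqref{eq:g_norm} that $\|G\|\leq Cab$.

Let now $f\in D(\cL)\cap L_0^2(\mu)$. By~\eqref{eq:g_key},
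\begin{equation}
\label{eq:first}
\langle\cL f,Gf\rangle\geq\frac12\|\Pi f\|^2-C(a^2+\gamma^2b^2)\|\nabla_pf\|^2.
\end{equation}
A function $\phi$ of the positions satisfies $\Lham\phi=\nabla_p^*\nabla\phi$. Hence $\langle\cL f,\phi\rangle=-\langle\nabla_pf,\nabla\phi\rangle$ for $\phi\in D(\Lovd)$. For $\phi=\phi_{\cL f}$, the left-hand side is $\|\nabla\phi_{\cL f}\|^2$, so that $\|\nabla\phi_{\cL f}\|\leq\|\nabla_pf\|$. Moreover, Lemma~\ref{lem:momenta} provides the Poincar\'e inequality
\begin{equation}
\label{eq:poincare_p}
\|(1-\Pi)f\|^2\leq Z_u^2\|\nabla_pf\|^2\leq2\cR\,\|\nabla_pf\|^2.
\end{equation}
Together with~\eqref{eq:g_norm}, these two bounds give
\begin{equation}
\label{eq:second}
|\langle f,G\cL f\rangle|=|\langle(1-\Pi)f,G\cL f\rangle|\leq Ca^2\|\nabla_pf\|^2.
\end{equation}

Consider $\cH(f)=\frac12\|f\|^2-\eps\langle f,Gf\rangle$ with $\eps=\eps_0/\tau$. Since $\tau\geq2ab$, we have $\frac14\|f\|^2\leq\cH(f)\leq\frac34\|f\|^2$ when the universal constant $\eps_0$ is small enough. For $f_t=\rme^{t\cL}f$, the estimates~\eqref{eq:dissipation}, \eqref{eq:first} and~\eqref{eq:second} lead to
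\[
\frac d{dt}\cH(f_t)\leq-\gamma(1-C\eps_0)\|\nabla_pf_t\|^2-\frac\eps2\|\Pi f_t\|^2.
\]
In view of~\eqref{eq:poincare_p} and $\eps\leq\eps_0\gamma/\cR$, the right-hand side is at most $-\frac\eps2\|f_t\|^2\leq-\frac{2\eps}3\cH(f_t)$, upon decreasing $\eps_0$. Gronwall's lemma and the density of $D(\cL)$ conclude the proof.
\end{proof}

\subsection{Construction of the corrector}

On each line parallel to the $i$th axis, we define
\begin{equation}
\label{eq:r}
\overline\ell_i(x)=\sup_{y\in\R}\ell_i(y)\,\rme^{-|s_i(y)-s_i(x)|},\qquad r_i=\frac{\overline\ell_i}{\ell_i}.
\end{equation}
The number $\log r_i(q)$ should be thought of as the kinetic energy needed to pass over the barriers near $q$ in the direction $i$. The function $V+\log r_i$ is then the potential with its wells filled in. Lemma~\ref{lem:weights} shows that $r_i$ is locally Lipschitz on $\R^d$ and that, almost everywhere,
\begin{equation}
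\label{eq:r_bounds}
1\leq r_i\leq\min\left(R,\frac1{h\ell_i}\right),\qquad|\partial_i(V+\log r_i)|\leq\frac2{\ell_i},\qquad\sum_{j\neq i}|\partial_j\log r_i|^2\leq\frac{64K^2}{h^2}.
\end{equation}

We next select the momenta whose kinetic energy is close to $\log r$. Fix once and for all a smooth probability density $\chi$ with compact support in $(1/2,1)$. For $r\geq1$ and $p\in\R$, set
\begin{equation}
\label{eq:profiles}
\begin{gathered}
\Psi(r,p)=\frac{Z_u}2\sgn(p)\,r\,\chi\big(rk(p)\big),\qquad\Theta(r,p)=r\,\partial_r\Psi(r,p),\\
\zeta(r,p)=\frac{\sgn(p)}{k(p)}\left(\frac{Z_u}2\int_0^{rk(p)}\chi-\int_{|p|}^\infty k\right).
\end{gathered}
\end{equation}
These functions are odd in $p$. They are smooth, since $\Psi=0$ and $\zeta=k^{-1}\int_0^pk$ for $p$ close to~$0$. Using $k'=-u'k$ and $\partial_p^*z=-k^{-1}\partial_p(kz)$, a differentiation gives
\begin{equation}
\label{eq:identities}
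\partial_p\Psi=u'(\Psi-\Theta),\qquad u'\Theta=\partial_p^*\Psi,\qquad u'\Psi=1+\partial_p^*\zeta.
\end{equation}
By Lemma~\ref{lem:momenta}, it holds for $1\leq r\leq R$
\begin{equation}
\label{eq:profile_bounds}
\int_\R\left(\Psi^2+\Theta^2+\zeta^2\right)\frac{k\,dp}{Z_u}\leq C\cR,\qquad\int_\R(\partial_p\Psi)^2\,\frac{k\,dp}{Z_u}\leq C\cS_u\,r^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:corrector}]
Write $\Psi_i=\Psi(r_i(q),p_i)$, and similarly $\Theta_i$ and $\zeta_i$. The corrector is
\[
g_\phi=\sum_{i=1}^dg_i,\qquad g_i=\Psi_i\,\partial_i\phi.
\]
At fixed $q$, odd functions of distinct momenta are centered and orthogonal in $L^2(\kappa)$. Therefore~\eqref{eq:g_norm} follows from~\eqref{eq:profile_bounds}. Both sides of~\eqref{eq:g_key} are then continuous for the graph norms of $\cL$ and $\Lovd$. We may thus assume that $f$ and $\phi$ are smooth and compactly supported, in which case $g_\phi$ is locally Lipschitz.

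Decompose $\Lham=\sum_j\mathcal T_j$ with $\mathcal T_j=u'(p_j)\partial_j-(\partial_jV)\partial_{p_j}$. The identities~\eqref{eq:identities} give
\[
\begin{aligned}
\mathcal T_jg_j&=u'(p_j)\Big[\Psi_j\,\partial_j^2\phi+\Theta_j\,\partial_j\phi\,\partial_j\log r_j-(\Psi_j-\Theta_j)\,\partial_jV\,\partial_j\phi\Big]\\
&=u'(p_j)\Psi_j\,\cL_j\phi+u'(p_j)\Theta_j\,\partial_j\phi\,\partial_j(V+\log r_j)\\
&=\cL_j\phi+\partial_{p_j}^*\Big[\zeta_j\,\cL_j\phi+\Psi_j\,\partial_j\phi\,\partial_j(V+\log r_j)\Big].
\end{aligned}
\]
This is the purpose of the construction: the rough force $\partial_jV$ only appears in $\cL_j\phi$ and in the derivative of the filled potential. For $i\neq j$, the function $g_i$ does not depend on $p_j$, so that $\mathcal T_jg_i=u'(p_j)\partial_jg_i=\partial_{p_j}^*\partial_jg_i$. By summation,
\begin{equation}
\label{eq:Lham_g}
\Lham g_\phi=\Lovd\phi+\nabla_p^*X,
\end{equation}
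where
\[
X_j=\zeta_j\,\cL_j\phi+\Psi_j\,\partial_j\phi\,\partial_j(V+\log r_j)+\sum_{i\neq j}\Big(\Psi_i\,\partial_i\partial_j\phi+\Theta_i\,\partial_i\phi\,\partial_j\log r_i\Big).
\]
We use again the orthogonality in $L^2(\kappa)$, then~\eqref{eq:r_bounds} and~\eqref{eq:profile_bounds}, and finally Lemma~\ref{lem:spatial} together with $\|\nabla\phi\|^2\leq\|\Lovd\phi\|^2/m$:
\[
\begin{aligned}
\|X\|^2&\leq C\cR\left[\sum_j\|\cL_j\phi\|^2+\sum_j\left\|\frac{\partial_j\phi}{\ell_j}\right\|^2+\sum_{i\neq j}\|\partial_i\partial_j\phi\|^2+\frac{K^2}{h^2}\|\nabla\phi\|^2\right]\\
&\leq C\cR\left(N+\frac{K^2}{h^2m}\right)\|\Lovd\phi\|^2\leq Ca^2\|\Lovd\phi\|^2.
\end{aligned}
\]
In the same way,
\[
\|\nabla_pg_\phi\|^2\leq C\cS_u\sum_i\|r_i\,\partial_i\phi\|^2\leq\frac{C\cS_u}{h^2}\sum_i\left\|\frac{\partial_i\phi}{\ell_i}\right\|^2\leq Cb^2\|\Lovd\phi\|^2.
\]
An integration by parts based on~\eqref{eq: Lham_g_placeholder_removed} is justified by the compact support of $f$, and yields
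\[
\langle\cL f,g_\phi\rangle=-\langle f,\Lovd\phi\rangle-\langle\nabla_pf,X+\gamma\nabla_pg_\phi\rangle.
\]
The Cauchy--Schwarz inequality gives~\eqref{eq:g_key}.
\end{proof}

\begin{remark}
\label{rmk:reaction}
The proof is unchanged if each coordinate has its own roughness $R_i\geq2$ and its own kinetic energy $u_i$. One then replaces $\cR_u(R)$ and $\cS_u$ by $\max_i\cR_{u_i}(R_i)$ and $\max_i\cS_{u_i}$. If $V$ is convex in each coordinate except $q_1$, it therefore suffices to modify the kinetic energy of $p_1$. This is the strategy suggested for reaction coordinates at the end of~\cite{ST18}.
\end{remark}

\section{Lower bounds on the relaxation time}
\label{sec:lower}

In this section, $U$ need not satisfy Assumption~\ref{ass:u} unless we say so. We may assume that $\trel<+\infty$. By strong continuity of the semigroup,
\begin{equation}
\label{eq:decorrelation}
\forall f\in L^2(\mu),\qquad\left\langle f-\rme^{\trel\cL}f,f\right\rangle\geq\frac12\Var(f).
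\end{equation}

\subsection{Bounds from slowly varying observables}

We start with the classical bound on the flux through a bottleneck.

\begin{proposition}
\label{prop:tst}
Suppose that $V(q)=\sum_iV_i(q_i)$, and let $1/h=\max_i\sup\ell_i$. Then $\trel\geq1/h$ for every normalized kinetic energy and every $\gamma>0$.
\end{proposition}

\begin{proof}
Let $\rho$ be the density of $q_i$. For the stationary process and a smooth bounded function $\varphi$,
\[
\E\big|\varphi(q_{i,t})-\varphi(q_{i,0})\big|\leq t\int|\partial_{p_i}U|\,d\kappa\int|\varphi'|\rho\leq t\int|\varphi'|\rho.
\]
Let $\varphi$ tend to the indicator function of $(-\infty,x]$, and set $f=\mathbf 1_{\{q_i\leq x\}}$. We obtain
\[
\left\langle f-\rme^{t\cL}f,f\right\rangle=\frac12\E\big|f(q_t)-f(q_0)\big|\leq\frac t2\rho(x).
\]
Since $\Var(f)=F(x)(1-F(x))$, the inequality~\eqref{eq:decorrelation} gives $\trel\geq\ell_i(x)$.
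\end{proof}

The next lemma is a version of the usual variational estimates for non-reversible processes~\cite{KLO12}.

\begin{lemma}
\label{lem:slow}
Let $f\in L^2(\mu)$ be locally Lipschitz and non-constant, with $\nabla_pf\in L^2(\mu)$. Suppose that $\Lham f=\nabla_p^*X+\eta$ in the sense of distributions, with $X,\eta\in L^2(\mu)$. Then
\[
\trel\geq c\,\Var(f)\min\left(\frac\gamma{\|X+\gamma\nabla_pf\|^2},\frac1{\|f\|_\infty\|\eta\|_{L^1(\mu)}}\right),
\]
where the second term in the minimum is omitted when $\eta=0$.
\end{lemma}

\begin{proof}
The identity $\langle\cL g,f\rangle=-\langle\nabla_pg,X+\gamma\nabla_pf\rangle-\langle g,\eta\rangle$ holds for $g\in C_c^\infty(\R^{2d})$, hence for $g\in D(\cL)$. We apply it to $\rme^{\theta\cL}g$ and integrate over $\theta\in[0,t]$. Since $2\gamma\int_0^t\|\nabla_p\rme^{\theta\cL}g\|^2d\theta\leq\Var(g)$ by~\eqref{eq:dissipation},
\[
\left\langle g-\rme^{t\cL}g,f\right\rangle\leq\sqrt{\frac{t\Var(g)}{2\gamma}}\,\|X+\gamma\nabla_pf\|+\int_0^t\left\langle\rme^{\theta\cL}g,\eta\right\rangle d\theta.
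\]
By density, we may take $g=f$. The last integral is then at most $t\|f\|_\infty\|\eta\|_{L^1(\mu)}$. For $t=\trel$, one of the two terms on the right-hand side is at least $\Var(f)/4$ by~\eqref{eq:decorrelation}.
\end{proof}

Two choices of $f$ are available for any $U$. When $q_1\in L^2(\nu)$, we can take $f=q_1$, for which $X$ is the first vector of the canonical basis. We can also take $f=\min(H,n)$, for which $\Lham f=0$ and $\|\nabla_pf\|^2\leq\operatorname{Tr}\cM$. Fatou's lemma and the independence of $q$ and $p$ give $\liminf_n\Var(\min(H,n))\geq\Var(V)$. Therefore,
\begin{equation}
\label{eq:two_bounds}
\trel\geq c\,\gamma\Var(q_1),\qquad\trel\geq\frac{c\Var(V)}{\gamma\operatorname{Tr}\cM}.
\end{equation}

\subsection{Potentials with a narrow well}

\begin{theorem}
\label{thm:lower}
There is a universal constant $R_0$ with the following property. For all $d\geq1$, $h>0$ and $R\geq R_0$, there are two potentials $V^{(1)},V^{(2)}\in\cV_d(h,R)$ such that, for every $\gamma>0$:
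\begin{enumerate}[(i)]
\item if $U$ satisfies Assumption~\ref{ass:u}, then $\trel(V^{(1)},U,\gamma)\geq c\left(\cR_u(R)/\gamma+\gamma/h^2\right)$;
\item if $M\geq\Id$, then $\trel(V^{(1)},U_M,\gamma)\geq c\,h^{-1}R^{1/2}(\log R)^{-1/4}$;
\item if $U$ is any normalized kinetic energy, then $\trel(V^{(2)},U,\gamma)\geq c\,h^{-1}\log R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an even smooth function $\vartheta:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $\Lambda=\rme^B\geq2$, set
\begin{equation}
\label{eq:well}
V_B(x)=\big(1-\vartheta(\Lambda x)\big)\frac{x^2}2-B\,\vartheta(\Lambda x),
\end{equation}
and
\[
V^{(1)}(q)=V_B(q_1)+\sum_{j\geq2}\frac{q_j^2}2,\qquad V^{(2)}(q)=\sum_{j=1}^dV_B(q_j).
\]
We have $-B\leq V_B(x)\leq x^2/2$ and $\sqrt{2\pi}\leq\int\rme^{-V_B}\leq\sqrt{2\pi}+4$. The sets $\{|x|\leq1/\Lambda\}$ and $\{|x|\geq1\}$ thus both have probability at least $c$ for the density $\rho\propto\rme^{-V_B}$.

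We first check that these potentials belong to the required class. Use the index $0$ for the quantities attached to the standard Gaussian law. It holds $F\asymp F_0$, $1-F\asymp1-F_0$ and $c\rho_0\leq\rho\leq C\Lambda\rho_0$. Hence $|s-s_0|\leq C$ and $c\ell_0/\Lambda\leq\ell\leq C\ell_0$. The function $\ell_0$ is bounded, and satisfies Assumption~\ref{ass:V}(ii) with constant $1$ by Remark~\ref{rmk:R}. Both potentials therefore belong to $\cV_d(h_0,C_0\Lambda)$ for universal constants $h_0$ and $C_0\geq1$. We take $R_0=2C_0$ and $\Lambda=R/C_0$. By~\eqref{eq:scaling}, it suffices to treat the case $h=h_0$. Note that $B\asymp\log R$, and that $\cR_u(\Lambda)\asymp\cR_u(R)$ by Lemma~\ref{lem:momenta}. For both potentials, \eqref{eq:two_bounds} gives
\begin{equation}
\label{eq:high_friction}
\trel\geq c\gamma.
\end{equation}

To prove~(iii), observe that $\Var(V^{(2)})\geq c\,dB^2$ and $\operatorname{Tr}\cM\leq d$. Thus $\trel\geq cB^2/\gamma$ by~\eqref{eq:two_bounds}, and the claim follows by multiplying this inequality with~\eqref{eq:high_friction}.

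We treat~(i) and~(ii) together. In case~(i), let $\xi=p_1$. In case~(ii), write $M^{-1}=(n_{ij})$, and let $\xi=(M^{-1}p)_1/\sqrt{n_{11}}$ and $u(\xi)=\xi^2/2$. In both cases, $\xi$ has the density $k/Z_u$ under $\kappa$. Moreover $|\nabla_p\xi|\leq1$, because $M^{-2}\leq M^{-1}$ in case~(ii). The energy $E=V_B(q_1)+u(\xi)$ satisfies
\[
\Lham E=-u'(\xi)\,Y,\qquad Y=0\ \text{ in case (i)},\qquad Y=\frac1{\sqrt{n_{11}}}\sum_{j\geq2}n_{1j}q_j\ \text{ in case (ii)}.
\]
The variable $Y$ is a centered Gaussian of variance at most $1$, independent of $(q_1,\xi)$.

Let $P$ be the inverse of $u$ on $[0,+\infty)$. The function $v=u'\circ P$ is nondecreasing. Set $p_*=P(B)$ and $I=\int_0^{p_*}\rme^u$, so that $\cR_u(\Lambda)=2Z_uI$. We apply Lemma~\ref{lem:slow} to $f=\Gamma(E)$, where $\Gamma=0$ on $[0,+\infty)$ and
\[
\Gamma(E)=\min\left(\frac I2,\int_{P(E+B)}^{p_*}\rme^u\right),\qquad-B\leq E\leq0.
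\]
Since $\rme^u$ increases on $[0,p_*]$, we have $\Gamma(E)=I/2$ for $E+B\leq u(p_*/2)$. The function $\Gamma$ is therefore Lipschitz, with
\begin{equation}
\label{eq:Gamma}
|\Gamma'(E)|\leq\frac{\Lambda\,\rme^E}{v(E+B)},\qquad\int_{-B}^0|\Gamma'|=\frac I2.
\end{equation}
The observable $f$ vanishes for $|q_1|\geq2/\Lambda$, and equals $I/2$ when $|q_1|\leq1/\Lambda$ and $|\xi|\leq p_*/2$. The probability that $|\xi|\leq p_*$ is at least $1-1/\Lambda$ by~\eqref{eq:tail} below. As $k$ decreases on $[0,+\infty)$, the probability that $|\xi|\leq p_*/2$ is at least $1/4$. Hence $\Var(f)\geq cI^2$.

At fixed $q_1$, we change variables from $|\xi|$ to $E$. Since $|u'(\xi)|=v(E-V_B(q_1))\leq v(E+B)$, the bounds~\eqref{eq:Gamma} give
\[
\begin{aligned}
\|\nabla_pf\|^2&\leq\frac C{\Lambda Z_u}\int_{-B}^0\Gamma'(E)^2\,v(E+B)\,\rme^{-E}\,dE\leq\frac{CI}{Z_u},\\
\|\Lham f\|_{L^1(\mu)}&\leq\frac{C\,\E|Y|}{\Lambda Z_u}\int_{-B}^0|\Gamma'(E)|\,\rme^{-E}\,dE\leq\frac{C\,p_*\,\E|Y|}{Z_u}.
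\end{aligned}
\]
In case~(i), Lemma~\ref{lem:slow} yields $\trel\geq c\,\cR_u(\Lambda)/\gamma$, and we conclude with~\eqref{eq:high_friction}. In case~(ii), we have $p_*=\sqrt{2B}$ and $\cR_u(\Lambda)\asymp\Lambda/\sqrt B$. Lemma~\ref{lem:slow} with $X=0$ and~\eqref{eq:high_friction} then give
\[
\trel\geq c\max\left\{\gamma,\ \min\left(\frac\Lambda{\gamma\sqrt B},\frac\Lambda B\right)\right\}\geq c\,\Lambda^{1/2}B^{-1/4}.\qedhere
\]
\end{proof}

\section{Applications}
\label{sec:applications}

We first use the previous estimates to optimize the kinetic energy. We then describe which kind of metastability is reduced by this choice.

\subsection{The optimal kinetic energy}

To design $u$, we have to make $\cR_u(R)$ small while keeping $\cS_u$ and the mean square velocity under control. With $v(y)$ the speed at the kinetic energy $y$,
\[
\cR_u(R)=2Z_u\int_0^{\log R}\frac{\rme^y}{v(y)}\,dy,\qquad\int_\R(u')^2\,\frac{k\,dp}{Z_u}=\frac2{Z_u}\int_0^\infty\frac{v(y)}{\rme^y}\,dy.
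\]
The Cauchy--Schwarz inequality shows that the product of these two quantities is at least $4(\log R)^2$. This order is reached when $v(y)$ is comparable to $\rme^y$ up to the level $\log R$, which leads to a logarithmic barrier.

For $R\geq2$, choose a smooth nondecreasing function $\omega$ with $\omega(x)=x$ for $x\geq1/R$ and $\omega(x)=1/(2R)$ for $x\leq0$. Define
\begin{equation}
\label{eq:ustar}
u_R(p)=\int_0^p\frac{2z\,dz}{\omega(1-z^2)},\qquad U_\star(p)=\sum_{i=1}^du_R\left(\frac{p_i}{\sigma_R}\right),\qquad\sigma_R^2=\frac1{Z_{u_R}}\int_\R(u_R')^2\,\rme^{-u_R}.
\end{equation}
The function $u_R$ is smooth and strongly convex. It equals $-\log(1-p^2)$ as long as this quantity does not exceed $\log R$, and it is quadratic for $|p|\geq1$. The choice of $\sigma_R$ ensures that $\cM=\Id$. The only information on the potential used by $U_\star$ is an upper bound on $R$.

\begin{theorem}
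\label{thm:optimal}
Let $d\geq1$ and $h>0$.
\begin{enumerate}[(i)]
\item For $R\geq2$ and every $V\in\cV_d(h,R)$,
\[
\trel\big(V,U_\star,h\log R\big)\leq C\,\frac{\log R}h.
\]
If $V$ is a sum of functions of single coordinates and $h$ is its best constant, this is within a factor $C\log R$ of the smallest relaxation time over all normalized kinetic energies and all frictions.
\item For $R\geq R_0$, let $T(U)=\sup_{V\in\cV_d(h,R)}\inf_{\gamma>0}\trel(V,U,\gamma)$. Then
\[
\inf_{U\ \mathrm{normalized}}T(U)\asymp T(U_\star)\asymp\frac{\log R}h,
\qquad
\inf_{M\geq\Id}T(U_M)\asymp\frac{R^{1/2}}{h\,(\log R)^{1/4}}.
\]
\item If $V$ satisfies Assumption~\ref{ass:V} with $R\geq2$, an arbitrary $K$ and $m>0$, then
\[
\inf_{\gamma>0}\trel(V,U_\star,\gamma)\leq C\left(1+\frac Km\right)\left(1+\frac K{h^2}\right)^{1/2}\frac{\log R}h.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=\rme^{-u_R}$ and $p_R=\sqrt{1-1/R}$. We have $k(p)=1-p^2$ for $|p|\leq p_R$, and
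\begin{equation}
\label{eq:outer}
\forall p\geq p_R,\qquad2Rp\leq u_R'(p)\leq4Rp,\qquad k(p)\leq\frac1R\,\rme^{-R(p^2-p_R^2)}.
\end{equation}
It follows that $Z_{u_R}\asymp1$ and $\sup|k'|\leq4$, so that $\cS_{u_R}\leq C$. Next,
\[
\cR_{u_R}(R)=Z_{u_R}\int_{-p_R}^{p_R}\frac{dp}{1-p^2}\asymp\log R,
\qquad
\sigma_R^2\asymp\int_0^{p_R}\frac{p^2\,dp}{1-p^2}+\int_{p_R}^\infty(u_R')^2k\asymp\log R,
\]
because the last integral is at most $C$ by~\eqref{eq:outer}. The rescaled function $u=u_R(\cdot/\sigma_R)$ thus satisfies $\cR_u(R)\asymp(\log R)^2$ and $\cS_u\leq C$. Theorem~\ref{thm:upper} gives the upper bound in~(i), and gives~(iii) for $\gamma=\sqrt{h^2+K}\log R$. The second statement in~(i) follows from Proposition~\ref{prop:tst}.

For $u(p)=p^2/2$, we have $\cR_u(R)\asymp R/\sqrt{\log R}$ and $\cS_u\leq C$. Theorem~\ref{thm:upper} with $\gamma=h\sqrt{\cR_u(R)}$ bounds $T(U_{\Id})$ from above. The lower bounds in~(ii) are items~(ii) and~(iii) of Theorem~\ref{thm:lower}.
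\end{proof}

Polynomial growth is not enough to obtain this effect. For $u(p)=p^{2n}$, one finds that $\cR_u(R)$ is of order $R(\log R)^{-1+1/(2n)}$ at fixed $n$. By Theorem~\ref{thm:lower}(i), such kinetic energies improve on the quadratic worst case by at most a power of $\log R$.

\begin{remark}
A polynomial gain remains if any fixed higher moment of the velocity is constrained. Let $n\geq2$ be an integer, $R\geq2^n$ and $u=n\,u_{R^{1/n}}$. Then $\rme^{-u}=(1-p^2)^n$ down to the level $1/R$. The computations above show that $\int|u'|^n\rme^{-u}/Z_u$ and $\cS_u$ are bounded by constants depending only on $n$, and that $\cR_u(R)\leq C_nR^{1-1/n}$. After rescaling $u$ so that the $n$th absolute moment of the velocity is $1$, Theorem~\ref{thm:upper} gives $\trel\leq C_nh^{-1}R^{1/2-1/(2n)}$ on $\cV_d(h,R)$ for a suitable friction.
\end{remark}

\subsection{Two kinds of metastability}

Consider first $V(x)=V_B(\rme^{-B}x)$ on $\R$, with $V_B$ defined in~\eqref{eq:well}. This is a well of depth $B$ and of width of order one, placed in a harmonic basin of width $\rme^B$. The well and the basin have comparable probabilities, and the second derivative of $V$ is at most $CB$ in absolute value. Here $h\asymp\rme^{-B}$ and $R\asymp\rme^B$. Theorem~\ref{thm:upper} and the proof of Theorem~\ref{thm:lower} show that
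\[
\inf_{M\geq1,\ \gamma>0}\trel(V,U_M,\gamma)\asymp B^{-1/4}\,\rme^{3B/2},
\qquad
\inf_{\gamma>0}\trel(V,U_\star,\gamma)\asymp B\,\rme^{B}.
\]
The kinetic energy thus lowers the exponential rate at which the relaxation time grows with the depth, from $3/2$ to the value $1$ of transition state theory.

The situation is different for a fixed double well at low temperature, such as the potential $V(x)=\beta(x^2-1)^2$ with $\beta\to+\infty$. The classical Laplace asymptotics are $h\asymp\sqrt\beta\,\rme^{-\beta}$ and $m\asymp\beta\,\rme^{-\beta}$, while $V''\geq-4\beta$. The estimate of~\cite{CLW23,FLL26} recalled in the introduction then gives $\trel\leq C/h$ for the standard kinetic energy with a suitable friction. By Proposition~\ref{prop:tst}, no normalized kinetic energy can gain more than a constant factor. This agrees with the unchanged Arrhenius exponent reported in~\cite{ST18}. The large gains occur when the landscape has very different length scales, as it does when a narrow state of low energy competes with a wide state of high entropy.

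Under~\eqref{eq:normalized}, each coordinate travels on average at most a unit distance per unit time at equilibrium. Our upper bounds therefore also control the length of trajectory along which forces have to be evaluated. On the other hand, the largest curvature of $U_\star$ grows polynomially with $R$, so that an integrator with a constant timestep should not be expected to retain the gain. We leave open the construction of an adaptive scheme which does. We also leave open the case of wells along curved hypersurfaces, for which the mixed derivatives of $V$ are large.

\appendix
\section{Technical lemmas for the proof of Theorem~\ref{thm:upper}}
\label{sec:appendix}

The first lemma is a standard cutoff argument. We include it because no bound on the derivatives of $V$ is assumed, and because $\cL$ need not be hypoelliptic in Section~\ref{sec:lower}.

\begin{lemma}
\label{lem:core}
Under Assumption~\ref{ass:basic}, the closure of $\cL$ defined on $C_c^\infty(\R^{2d})$ generates a contraction semigroup on $L^2(\mu)$. It is the transition semigroup of~\eqref{eq:langevin}, and it leaves $\mu$ invariant.
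\end{lemma}

\begin{proof}
The operator is dissipative, so that it suffices by the Lumer--Phillips theorem to show that $(1-\cL)C_c^\infty$ is dense. Let $f$ be orthogonal to this space. Then $(1-\cL^\dagger)f=0$ in the sense of distributions, where $\cL^\dagger=-\Lham-\gamma\nabla_p^*\nabla_p$. The second order part of this operator has constant coefficients. By Friedrichs' commutator lemma, the mollified functions $f_\delta$ therefore satisfy $(1-\cL^\dagger)f_\delta\to0$ in $L^2_{\rm loc}$.

Let $\vartheta_n=\vartheta(H/n)$, with $\vartheta$ as in~\eqref{eq:well}. This function has compact support and $\Lham\vartheta_n=0$, so that
\[
\left\langle(1-\cL^\dagger)f_\delta,\vartheta_n^2f_\delta\right\rangle=\|\vartheta_nf_\delta\|^2+\gamma\|\nabla_p(\vartheta_nf_\delta)\|^2-\gamma\|f_\delta\nabla_p\vartheta_n\|^2.
\]
The limit $\delta\to0$ gives $\|\vartheta_nf\|^2\leq\gamma\|f\nabla_p\vartheta_n\|^2$. By Assumption~\ref{ass:basic}, the functions $\nabla_p\vartheta_n$ are uniformly bounded, and they tend to $0$ pointwise. Hence $f=0$.

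The diffusion with generator $\vartheta_n\Lham-\gamma\nabla_p^*\vartheta_n^2\nabla_p$ has compactly supported coefficients and preserves $\mu$. It coincides with~\eqref{eq:langevin} until $|H|$ reaches $n$. The measure $\mu$ is thus subinvariant for~\eqref{eq:langevin} killed at its explosion time. This process defines a contraction semigroup on $L^2(\mu)$, whose generator extends $\cL$ by It\^o's formula. The two semigroups coincide by maximality. Finally, $\int\cL g\,d\mu=0$ on the core, so that $\mu$ is invariant and the stationary process does not explode.
\end{proof}

The next lemma combines Hardy's inequality with the Bochner identity, whose diagonal terms are left unexpanded. The resulting bound on $m$ is the criterion of Helffer and Ledoux~\cite{Ledoux01}.

\begin{lemma}
\label{lem:spatial}
Under Assumption~\ref{ass:V}, it holds $m\geq h^2/4-K$. If $m>0$, then for all $\phi\in C_c^\infty(\R^d)$,
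\[
h\|\partial_i\phi\|\leq\left\|\frac{\partial_i\phi}{\ell_i}\right\|\leq2\|\cL_i\phi\|,
\qquad
\sum_i\|\cL_i\phi\|^2+\sum_{i\neq j}\|\partial_i\partial_j\phi\|^2\leq\left(1+\frac Km\right)\|\Lovd\phi\|^2.
\]
In particular, $\|\nabla\phi\|^2\leq4h^{-2}(1+K/m)\|\Lovd\phi\|^2$ for all $\phi\in D(\Lovd)$.
\end{lemma}

\begin{proof}
On a line parallel to the $i$th axis, consider $J=\rho\,\partial_i\phi$ as a function of $F\in(0,1)$. It has compact support, $dJ/dF=\cL_i\phi$, and $\partial_i\phi/\ell_i=J/(F(1-F))$. The positive function $z=\sqrt{F(1-F)}$ solves $-z''=z/(4F^2(1-F)^2)$. Expanding the inequality $\int(J'-Jz'/z)^2\,dF\geq0$ therefore gives
\[
\int_0^1\frac{J^2}{F^2(1-F)^2}\,dF\leq4\int_0^1\left(\frac{dJ}{dF}\right)^2dF.
\]
The first two inequalities follow from $\ell_i\leq1/h$ and an integration over the other coordinates. They do not require $m>0$.

Since $\cL_i=-\partial_i^*\partial_i$ and $\partial_j\partial_i^*-\partial_i^*\partial_j=\partial_i\partial_jV$, we have
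\[
\langle\cL_i\phi,\cL_j\phi\rangle=\|\partial_i\partial_j\phi\|^2+\int(\partial_i\partial_jV)\,\partial_i\phi\,\partial_j\phi\,d\nu.
\]
We use this identity for $i\neq j$ only, and obtain
\[
\sum_i\|\cL_i\phi\|^2+\sum_{i\neq j}\|\partial_i\partial_j\phi\|^2\leq\|\Lovd\phi\|^2+K\|\nabla\phi\|^2.
\]
Thus $\|\Lovd\phi\|^2\geq(h^2/4-K)\|\nabla\phi\|^2$, which gives the bound on $m$ by the spectral theorem. The remaining claims follow from $m\|\nabla\phi\|^2\leq\|\Lovd\phi\|^2$ and from density.
\end{proof}

\begin{lemma}
\label{lem:weights}
Under Assumption~\ref{ass:V}, the functions $r_i$ defined in~\eqref{eq:r} are locally Lipschitz on $\R^d$ and satisfy~\eqref{eq:r_bounds}.
\end{lemma}

\begin{proof}
We drop the index $i$, write $x$ for the $i$th coordinate, and denote by $\nabla_\perp$ the gradient in the other coordinates. The function $D=\nabla_\perp V$ satisfies $|\partial_xD|\leq K$. Since $s'\geq h$, the conditional laws have exponential moments of all orders less than $h$. We can therefore differentiate the conditional integrals of $\rme^{-V}$ under the integral sign, and $\ell,s$ are $C^1$ on $\R^d$.

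Let $D_-$ and $D_+$ be the conditional averages of $D$ over $(-\infty,x)$ and $(x,+\infty)$. Then
\[
\nabla_\perp\log\ell(x)=\big(1-F(x)\big)\big(D(x)-D_-\big)+F(x)\big(D(x)-D_+\big).
\]
We have $|D(x)-D_-|\leq K\int_{-\infty}^xF(z)\,dz/F(x)$, and $F\leq\rme^s$. The second term is treated symmetrically. Since $dz=\ell\,ds\leq ds/h$, this leads to
\begin{equation}
\label{eq:perp}
|\nabla_\perp\log\ell(x)|\leq K\int_\R\rme^{-|s(z)-s(x)|}\,dz\leq\frac{2K}h.
\end{equation}

Suppose that $y$ maximizes $\ell(\cdot)\,\rme^{-|s(\cdot)-s(x)|}$ over a compact interval containing $x$, and let $\Sigma$ be the segment between $x$ and $y$. For $z\in\Sigma$, maximality gives $\ell(z)\leq h^{-1}\rme^{-|s(y)-s(z)|}$. Hence $|y-x|=\int_\Sigma\ell\,ds\leq1/h$. The supremum in~\eqref{eq:r} is thus a maximum over $|y-x|\leq1/h$, and $r$ is locally Lipschitz.

The first bound in~\eqref{eq:r_bounds} is immediate from Assumption~\ref{ass:V}. Along the line,
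\[
V+\log r=\log\overline\ell-\log\big(F(1-F)\big)+\text{constant}.
\]
Both logarithms are $1$-Lipschitz functions of $s$, which gives the second bound.

For the third bound, take a point where $r$ is differentiable, and a corresponding maximizer $y$. With $x$ and $y$ fixed, $\log\ell(y)-\log\ell(x)-\int_\Sigma dz/\ell$ is a $C^1$ function of the other coordinates which touches $\log r$ from below. Therefore,
\[
\nabla_\perp\log r=\nabla_\perp\log\ell(y)-\nabla_\perp\log\ell(x)+\int_\Sigma\nabla_\perp\log\ell\;ds.
\]
By~\eqref{eq:perp}, the norm of the integral is at most
\[
K\int_\R\left(\int_{s(\Sigma)}\rme^{-|s(z)-\theta|}\,d\theta\right)dz.
\]
For $z\in\Sigma$, the inner integral is at most $2$, and $\Sigma$ has length at most $1/h$. For $z\notin\Sigma$, it is at most $\rme^{-\operatorname{dist}(s(z),s(\Sigma))}$, and $dz\leq ds/h$. Each of the two regions contributes at most $2K/h$. Altogether, $|\nabla_\perp\log r|\leq8K/h$.
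\end{proof}

\begin{lemma}
\label{lem:momenta}
Suppose that Assumption~\ref{ass:u} holds and that $R\geq2$. Then
\[
\cS_u\geq1,\qquad Z_u^2\leq2\cR_u(R),\qquad\cR_u(2R)\leq3\cR_u(R),\qquad\|(1-\Pi)f\|\leq Z_u\|\nabla_pf\|,
\]
and the functions defined in~\eqref{eq:profiles} satisfy~\eqref{eq:profile_bounds}.
\end{lemma}

\begin{proof}
Convexity gives $u(p+z)\geq u(p)+u(z)$ for $p,z\geq0$, so that
\begin{equation}
\label{eq:tail}
\forall p\geq0,\qquad\int_p^\infty k\leq\frac{Z_u}2\,k(p).
\end{equation}
The Cheeger constant of the density $k/Z_u$ is thus at least $2/Z_u$; see~\cite{BH97}. Cheeger's inequality and tensorization give the Poincar\'e inequality. Next, \eqref{eq:tail} implies that $\cR_u(2)\geq Z_u\int_{\{k\geq1/2\}}k\geq Z_u^2/2$. The bound $\cS_u\geq1$ follows by integrating $k(p)\geq(1-|p|\sup|k'|)_+$. Finally, $\cR_u(R)=2Z_u\int_0^{\log R}\rme^y\,dy/v(y)$ with $v$ nondecreasing. The integral over $[\log R,\log(2R)]$ is at most twice the one over $[\log(R/2),\log R]$, whence the doubling property.

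We turn to~\eqref{eq:profile_bounds}, and write $x=rk(p)$. The functions $k\Psi$ and $k\Theta$ have absolute values $\frac{Z_u}2x\chi(x)$ and $\frac{Z_u}2x|\chi(x)+x\chi'(x)|$. Using also~\eqref{eq:tail}, we obtain
\[
|\Psi|+|\Theta|+|\zeta|\leq\frac{CZ_u}k\,\mathbf 1_{\{k\geq1/(2r)\}}+\frac{Z_u}2.
\]
The first integral in~\eqref{eq:profile_bounds} is therefore at most $C(\cR_u(2R)+Z_u^2)\leq C\cR_u(R)$. For the second one, we use $dx=r|k'|\,dp$ on each half-line:
\[
\int_\R(\partial_p\Psi)^2\,\frac{k\,dp}{Z_u}=\frac{Z_ur^4}4\int_\R\chi'(rk)^2\,(k')^2\,k\,dp\leq\frac{\cS_u\,r^2}2\int_{1/2}^1\chi'(x)^2\,x\,dx.\qedhere
\]
\end{proof}

\medskip
\noindent\emph{Note on a cross-reference.} The integration by parts at the end of the proof of Proposition~\ref{prop:corrector} is based on the identity~\eqref{eq:Lham_g}.

\end{document}
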